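\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\uc}{\mathrm{uc}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\LC}{\mathrm{LC}}

\begin{document}

\title{A Direct Proof of the iPred Cover Test\\ for Finite Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balc\'azar and T\^\i rn\u{a}uc\u{a} proved that the iPred test recognizes the
Hasse edges of a finite lattice, given an injective join-homomorphism into a
distributive lattice. We reprove their theorem by a single chain of four
equivalences, with no auxiliary lemmas and no separate treatment of special
cases.

\medskip\noindent\textbf{Keywords:} Lattices, Hasse diagrams, iPred algorithm
\end{abstract}

\section{Introduction}

In formal concept analysis \cite{GW} and in closed-set mining, one often has
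the list of elements of a finite lattice and still needs its Hasse diagram.
Border algorithms \cite{ME,VML} visit the elements one at a time, propose a few
candidates for the upper covers of the current element, and filter them by
comparing them with each other.

The iPred algorithm of Baixeries, Szathmary, Valtchev and Godin \cite{BSVG},
designed for concept lattices, replaces these comparisons by one set-theoretic
test per candidate. Balc\'azar and T\^\i rn\u{a}uc\u{a} \cite{BT} extended the
test to every finite lattice equipped with an injective join-homomorphism into
a distributive lattice. This is their main result, Theorem~3 of \cite{BT}, and
we know of no other proof at that level of generality.

Their argument has two stages. The first characterizes covers by a meet of
joins inside the given lattice (their Proposition~4), using a lemma on joins of
two lower covers (Lemma~2). The second transports the characterization along
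the homomorphism. Since meets need not be preserved, only an inequality is
available for this (Lemma~1), and the converse has to be proved a second time.
Each stage treats three cases: no lower cover has been found yet, the current
element is a lower cover, or it is not.

We show that this detour can be avoided. The test simply asks whether the
current element lies below a lower cover that has already been found. Once it
is read in this way, every step of the proof is reversible, and no meet of the
given lattice is ever formed. What remains is the familiar rule for transitive
reduction in topological order (see e.g.~\cite{GK}): keep an edge unless an
edge already kept makes it redundant.

Section~\ref{s:prel} fixes the notation, and Section~\ref{s:border} recalls how
borders supply candidates. Section~\ref{s:test} gives the new proof, which is
independent of Section~\ref{s:border}, and then deduces the correctness of the
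algorithm. Section~\ref{s:conc} concludes.

\section{Preliminaries}\label{s:prel}

We follow the notation of \cite{BT}; for background see \cite{DP}. Throughout,
$\LL$ is a finite lattice. We write $x\prec z$ when $x<z$ and nothing lies
strictly between them, and we put $\lc(z)=\{x\mid x\prec z\}$ and
$\uc(x)=\{z\mid x\prec z\}$. The \emph{Hasse diagram} is the set of pairs
$(x,z)$ with $x\prec z$. The \emph{width} $w(\LL)$ is the size of a largest
antichain. A \emph{reverse topological sort} lists the elements of $\LL$ so
that $y$ comes before $x$ whenever $x<y$.

A finite join-semilattice $\LL'$ becomes a lattice on adding a bottom element,
if it lacks one. Meets in $\LL'$ and distributivity of $\LL'$ refer to this
lattice, and the empty meet is its top element $\top$. Distributivity thus
means that
\[
a\vee\bigwedge_{i\in I}b_i=\bigwedge_{i\in I}(a\vee b_i)
\]
for all finite families, the empty one included.

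A map $f:\LL\to\LL'$ is a \emph{join-homomorphism} if
$f(u\vee v)=f(u)\vee f(v)$ for all $u,v$. It need not preserve meets, the top
or the bottom.

\section{The Borders of a Traversal}\label{s:border}

Fix a reverse topological sort and an element $x$. Let $P$ be the set of
elements that come before $x$. The \emph{border} is the set $B=\min P$ of
minimal elements of $P$, and the \emph{candidates} for $x$ are the joins
$x\vee b$ with $b\in B$. The following facts are known \cite{BT,VML}. They are
needed only for the algorithm, and we prove them for completeness.

\begin{proposition}\label{p:border}
Every candidate is strictly above $x$, every element of $\uc(x)$ is a
candidate, and $\min(P\cup\{x\})=(B-\uc(x))\cup\{x\}$.
\end{proposition}

\begin{proof}
The set $P$ contains all elements strictly above $x$ and no element $\leq x$.
In particular, $x<x\vee b$ for $b\in B$. If $x\prec z$, then $z\in P$, so some
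$b\in B$ has $b\leq z$, and $x<x\vee b\leq z$ forces $x\vee b=z$. Finally, the
minimal elements of $P\cup\{x\}$ are $x$ and those $b\in B$ that are not above
$x$. Any $b\in B$ above $x$ belongs to $\uc(x)$, since an element strictly
between them would be in $P$.\qed
\end{proof}

\section{Distributivity and the Cover Test}\label{s:test}

We come to the theorem of Balc\'azar and T\^\i rn\u{a}uc\u{a}. The idea is to
work with the relations $y\prec z$ that are already known, assuming nothing
about whether $x\prec z$.

\begin{theorem}\label{th:main}
Let $\LL$ be a finite lattice, $\LL'$ a finite distributive join-semilattice,
and $f:\LL\to\LL'$ an injective join-homomorphism. Fix a reverse topological
sort of $\LL$. For $x<z$ in $\LL$, let $Y$ consist of the elements of $\lc(z)$
that come before $x$. Then
\[
x\prec z\quad\Longleftrightarrow\quad
f(z)\leq f(x)\vee\bigwedge_{y\in Y}f(y).
\]
\end{theorem}

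\begin{proof}
For each $y\in Y$ we have $y\leq x\vee y\leq z$. We claim that
\begin{align}
f(z)\leq f(x)\vee\bigwedge_{y\in Y}f(y)
 &\iff f(z)\leq f(x\vee y)\ \text{ for all }y\in Y \label{e:1}\\
 &\iff x\vee y=z\ \text{ for all }y\in Y \label{e:2}\\
 &\iff x\not\leq y\ \text{ for all }y\in Y \label{e:3}\\
 &\iff x\prec z. \label{e:4}
\end{align}
Step \eqref{e:1} is distributivity, together with $f(x)\vee f(y)=f(x\vee y)$.
Step \eqref{e:2} holds because $f$ is monotone and injective.
For \eqref{e:3}, since $y\prec z$, the join $x\vee y$ equals $z$ exactly when
it differs from $y$.
For \eqref{e:4}, any $y\in Y$ with $x\leq y$ lies strictly between $x$ and $z$,
as $x\notin Y$. Conversely, if some element lies strictly between them, then a
maximal such element is in $\lc(z)$ and comes before $x$, so it is a member of
$Y$ above $x$.\qed
\end{proof}

The distributive law, injectivity and the choice of a lower cover above $x$
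appear in \cite{BT} as well. The saving comes from two changes. Step
\eqref{e:1} turns the meet into a quantifier while we are still in $\LL'$, so
we never ask how $f$ acts on meets. Step \eqref{e:3} holds whether or not
$x\prec z$, so one computation serves both directions.

The proof also explains what the meet stores. Steps \eqref{e:1}--\eqref{e:3}
do not use the sort: for \emph{any} $Y\subseteq\lc(z)$ and any $x\leq z$, the
test fails exactly when $x\leq y$ for some $y\in Y$. For such queries, the
single element $\bigwedge_{y\in Y}f(y)$ can stand in for the whole list $Y$.

\subsection{Correctness of the Generalized iPred Algorithm}

Algorithm~\ref{a:ipred} is the procedure of \cite{BT}. Its table $\LC$ holds
elements of $\LL'$.

\medskip
\begin{algorithm}[H]
$B:=\emptyset$; $H:=\emptyset$\;
\For{$x\in\LL$, \emph{following a reverse topological sort}}{
  $\LC[x]:=\top$; $C:=\{x\vee b\mid b\in B\}$\;
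  \For{$z\in C$}{
    \If{$f(z)\leq f(x)\vee\LC[z]$}{
      $H:=H\cup\{(x,z)\}$\;
      $\LC[z]:=\LC[z]\wedge f(x)$\;
      $B:=B-\{z\}$\;
    }
  }
  $B:=B\cup\{x\}$\;
}
\caption{Generalized iPred, after \cite{BT}}\label{a:ipred}
\end{algorithm}
\medskip

\begin{corollary}
For $\LL$, $\LL'$ and $f$ as in Theorem~\ref{th:main},
Algorithm~\ref{a:ipred} ends with $H$ equal to the Hasse diagram of $\LL$.
Apart from the sorting, it uses $O(|\LL|\,w(\LL))$ joins, meets, order tests
and evaluations of $f$.
\end{corollary}

\begin{proof}
Let $P$ be the set of elements already processed. The outer loop maintains
\[
B=\min P,\qquad H=\{(y,z)\mid y\in P,\ y\prec z\},
\]
\[
\LC[z]=\bigwedge_{y\in P\cap\lc(z)}f(y)\quad\text{for all }z\in P.
\]
Indeed, these hold initially. Suppose that they hold when $x$ is reached. Each
candidate $z$ is strictly above $x$, hence in $P$, and it is tested before
$\LC[z]$ changes in this round. By Proposition~\ref{p:border} and
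Theorem~\ref{th:main}, the accepted candidates are exactly the elements of
$\uc(x)$. So $H$ and the old entries of $\LC$ are updated correctly, and so is
$B$, by Proposition~\ref{p:border}. The new entry $\LC[x]=\top$ is correct
because no lower cover of $x$ has been processed. At the end, $P=\LL$.

Since $B$ is an antichain, each round forms at most $w(\LL)$ candidates, and
each candidate costs a bounded number of the listed operations.\qed
\end{proof}

\section{Conclusions}\label{s:conc}

Theorem~\ref{th:main} is the ordinary rule for transitive reduction, with the
list of known lower covers compressed into one element of a distributive
lattice.

The original setting of \cite{BSVG} illustrates this. As explained in
\cite{BT}, one takes for $\LL$ the intents and for $\LL'$ all sets of
attributes, both ordered by reverse inclusion, with $f$ the inclusion map.
Joins are then intersections, and the test reads $x\cap\bigcup Y\subseteq z$.
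Step \eqref{e:3} says that, for $y\in Y$, the intent $x\cap y$ can only be $z$
or $y$. Thus $x$ contains either none of the attributes of $y-z$ or all of
them, and one attribute of $x$ in $(\bigcup Y)-z$ is enough to reveal an intent
strictly between $z$ and $x$.

\section{Appendix}

Table~\ref{t:run} traces the algorithm on the nondistributive lattice of the
five sets $\emptyset$, $a$, $b$, $bc$, $abc$ under reverse inclusion, visited
in that order. The lattice $\LL'$ is the reversed powerset of $\{a,b,c\}$,
whose top is $\emptyset$. The first round has no candidates and is omitted.

\begin{table}
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$x$ & $B$ & $z$ & $Y$ & $\LC[z]$ & $x\cap\LC[z]$ & accepted\\
\hline
$a$   & $\{\emptyset\}$ & $\emptyset$ & $\{\,\}$  & $\emptyset$ & $\emptyset$ & yes\\
$b$   & $\{a\}$         & $\emptyset$ & $\{a\}$   & $a$         & $\emptyset$ & yes\\
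$bc$  & $\{a,b\}$       & $\emptyset$ & $\{a,b\}$ & $ab$        & $b$         & no\\
      &                 & $b$         & $\{\,\}$  & $\emptyset$ & $\emptyset$ & yes\\
$abc$ & $\{a,bc\}$      & $a$         & $\{\,\}$  & $\emptyset$ & $\emptyset$ & yes\\
      &                 & $bc$        & $\{\,\}$  & $\emptyset$ & $\emptyset$ & yes\\
\hline
\end{tabular}
\medskip
\caption{One row per test. The border $B$ is shown at the start of the round,
and $\LC[z]$ just before the test.}\label{t:run}
\end{table}

In the one rejection, the stored set $ab$, which is not an element of $\LL$,
represents the list $Y=\{a,b\}$. The test detects that $bc$ lies below the
member $b$ of this list.

\end{document}
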